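\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=1.15in]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\mcA}{\mathcal{A}}
\newcommand{\mcE}{\mathcal{E}}
\newcommand{\mcM}{\mathcal{M}}
\newcommand{\mcN}{\mathcal{N}}
\newcommand{\mcP}{\mathcal{P}}
\newcommand{\mcS}{\mathcal{S}}
\newcommand{\goes}{\rightsquigarrow}

\begin{document}

\title[Controllability classes of dissipative parabolic equations]
{Controllability classes of dissipative scalar parabolic equations:
steady states suffice in dimension one, but not in dimension two}
\author{Claude}
\date{Autonomous unpublished manuscript}

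\begin{abstract}
We study the equation $u_t=u_{xx}+a(x,u)u_x+F(x,u)+\chi_\omega f$ on an
interval, with Dirichlet conditions and an unconstrained control on an
interior subinterval. The functions $a,F$ are smooth and $uF(x,u)\le0$ for
large $|u|$, as for the generalized Burgers--Huxley equation. We prove that
every time-periodic controlled trajectory can be deformed, through such
trajectories, into a steady state. It follows that the classes of mutual
exact controllability are in bijection with the connected components of the
set of steady states. Every global trajectory bounded in $H^1$ enters one
class in finite time and stays there. Connectedness of the set of steady
states is necessary and sufficient for global exact controllability, in large
time, to all controlled trajectories bounded in $H^1$. Finally, we construct
two dissipative gradient equations in a disc for which the bijection fails.
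In the first, a class contains no steady state. In the second, a class
contains steady states from two different components.

\noindent\textit{Keywords.} Generalized Burgers--Huxley equation; Exact
controllability to trajectories; Quasi-static deformation; Control sets;
Periodic solutions; Zero number

\noindent\textit{2020 Mathematics Subject Classification.} 93B05, 93B03,
93C20, 35K57, 35B10
\end{abstract}

\maketitle

\section{Introduction}

The generalized Burgers--Huxley equation (GBHE)
\begin{equation}\label{gbhe}
u_t=u_{xx}-\alpha u^\delta u_x+\beta u(1-u^\delta)(u^\delta-\gamma),
\qquad \alpha,\beta,\gamma>0,\quad \delta\in\mathbb N,
\end{equation}
couples diffusion with nonlinear transport and reaction. Like the Burgers and
Allen--Cahn equations, it is hard to control from a subinterval. Away from
the control region, its solutions obey bounds that no control can overcome.

The main tool for large data is the quasi-static deformation of Coron and
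Tr\'elat \cite{CT}, which moves the system slowly along a path of steady
states. It was used for constrained reaction-diffusion equations in
\cite{PTZ}, and for the global steady-state controllability of the
one-dimensional Allen--Cahn equation in \cite{LXZ}. Patel, Biswas and Bapu
\cite{PBB} adapted it to \eqref{gbhe}. They proved approximate
controllability inside each connected component of the set of steady states,
and showed that approximate controllability between arbitrary states fails,
however long the time. The maximal sets of states on which controllability
does hold were not determined.

The targets in these positive results are steady. Global exact
controllability to arbitrary \emph{controlled} trajectories is known for
slowly growing nonlinearities \cite{FCZ}, for equations whose flow is a
contraction \cite{PZ}, and, by recent work of L\"u and Wang \cite{LW}, for
$u_t=u_{xx}+u^3$. None of these results covers \eqref{gbhe} with general
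parameters.

In this article we ask how much the quasi-static method misses. An
oscillating control might sustain a regime that cannot be exchanged with any
steady state. Indeed, the return method \cite{Co} rests on the fact that
time-dependent loops can do more than equilibria. We consider
\begin{equation}\label{sys}
\begin{cases}
u_t=u_{xx}+a(x,u)u_x+F(x,u)+\chi_\omega f,& x\in(0,1),\\
u(t,0)=u(t,1)=0,
\end{cases}
\end{equation}
where $\omega=(b,c)$ with $0<b<c<1$. We assume that
\begin{equation}\label{H}
a,F\in C^\infty([0,1]\times\R),\qquad
sF(x,s)\le0\quad\text{for }|s|\ge R_0,
\end{equation}
for some $R_0>0$. This includes the three equations named above. The
uncontrolled region is denoted by $K:=[0,b]\cup[c,1]$.

\begin{dfn}[Controllability class]
A \emph{trajectory} is a solution of \eqref{sys}, for some
$f\in L^2_{\rm loc}(L^2)$, that belongs locally in time to
$H^1(L^2)\cap L^2(H^2\cap H_0^1)$. It is \emph{$R$-bounded} if
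$\|u(t)\|_{H^1(K)}\le R$ for all $t$. For $u_0,u_1\in H_0^1(0,1)$, we write
$u_0\goes u_1$ if some trajectory joins $u_0$ to $u_1$ in some positive time.
A state $w$ is \emph{reversible} if $w\goes w$, that is, if it lies on a
periodic trajectory. The \emph{controllability classes} are the equivalence
classes of reversible states under the relation $u_0\goes u_1\goes u_0$.
\end{dfn}

The classes are the maximal sets on which \eqref{sys} is exactly
controllable in free time. They are the exact counterpart of the control sets
of finite-dimensional theory \cite{CK}.

\begin{dfn}[Steady state]
As in \cite{PBB}, $\mcS$ is the set of $U\in C^2([0,1])$ with $U(0)=U(1)=0$
that satisfy on $K$ the equation
\begin{equation}\label{ode}
U''+a(x,U)U'+F(x,U)=0.
\end{equation}
It carries the $C^2$-topology. Let $\Sigma_0$ be the set of $s\in\R$ for
which the solution of \eqref{ode} with $U(0)=0$, $U'(0)=s$ exists on $[0,b]$.
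Let $\Sigma_1$ be the set of $s$ for which the solution with $U(1)=0$,
$U'(1)=s$ exists on $[c,1]$. We put $\Sigma:=\Sigma_0\times\Sigma_1$ and
$\pi(w):=(w'(0),w'(1))$.
\end{dfn}

Our main result reduces the enumeration of the classes to the ordinary
differential equation \eqref{ode}.

\begin{thm}\label{T1}
Assume \eqref{H}.
\begin{enumerate}
\item[(i)] For every $T>0$, every $T$-periodic trajectory is joined to a
steady state by a continuous path of $T$-periodic trajectories.
\item[(ii)] The map $\mathcal C\mapsto\mathcal C\cap\mcS$ is a bijection from
the controllability classes onto the connected components of $\mcS$. In
particular, every reversible state can be steered exactly to a steady state
and back.
\item[(iii)] Every reversible state $w$ is smooth near $0$ and $1$, and
$\pi(w)\in\Sigma$. Two reversible states $w_0,w_1$ are in the same class if
and only if $\pi(w_0)$ and $\pi(w_1)$ are in the same component of $\Sigma$.
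\end{enumerate}
\end{thm}

Reversible states are not exceptional. Bounded uncontrolled solutions
converge to equilibria, by the theorems of Zelenyak and Matano \cite{Ze,Ma}.
The next result is an analogue for arbitrary time-dependent controls.

\begin{thm}\label{T2}
Assume \eqref{H} and let $R>0$. There is an integer $N$ such that, for every
$R$-bounded trajectory $u$ on any time interval, the set of times at which
$u(t)$ is not reversible is covered by $N$ intervals of length one. If $u$ is
defined on $[0,\infty)$, then $u(t)$ belongs to one and the same class for
all large $t$.
\end{thm}

These two theorems give a sharp criterion for global controllability. No
smallness or stability of the target trajectory is required.

\begin{thm}\label{T3}
Under \eqref{H}, the following are equivalent.
\begin{enumerate}
\item[(i)] $\mcS$ is connected, that is, $\Sigma_0$ and $\Sigma_1$ are
intervals.
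\item[(ii)] For every $R>0$ there is $T_R>0$ with the following property. If
$T\ge T_R$, if $u_0\in H_0^1(0,1)$ satisfies $\|u_0\|_{H^1(K)}\le R$, and if
$\widehat u$ is an $R$-bounded trajectory on $[0,T]$, then some trajectory
$u$ satisfies $u(0)=u_0$ and $u(T)=\widehat u(T)$.
\end{enumerate}
\end{thm}

For the GBHE, the absorption responsible for the negative result of
\cite{PBB} makes the control time uniform.

\begin{thm}\label{T4}
Let \eqref{sys} be the controlled GBHE, and let $\omega_0$ be an open
interval with $\overline{\omega_0}\subset\omega$. If $\mcS$ is connected,
there is $T^*>0$ with the following property. For every $T\ge T^*$, every
$u_0\in H_0^1(0,1)$ and every trajectory $\widehat u$ on $[0,T]$ whose
control vanishes outside $\omega_0$, some trajectory joins $u_0$ to
$\widehat u(T)$ in time $T$. Moreover, $\mcS$ is connected for every $\omega$
if
\begin{equation}\label{param}
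(\delta+1)\min\{1,\gamma\}+\alpha\sqrt{\gamma/\beta}\ \ge\ \max\{1,\gamma\}.
\end{equation}
\end{thm}

One might expect Theorem~\ref{T1} to follow from the comparison principle or
from a gradient structure. It does not. In the unit disc $D\subset\R^2$,
consider
\begin{equation}\label{sys2}
u_t=\Delta u+F(x,u)+\chi_\omega f,\qquad u|_{\partial D}=0.
\end{equation}
Here trajectories are continuous solutions with bounded controls, and $\mcS$
is the set of time-independent trajectories, with the uniform topology.

\begin{thm}\label{T5}
For each of the following statements, there are a disc $\omega\Subset D$ and
a function $F\in C^\infty(\overline D\times\R)$ of cubic growth, with
$sF(x,s)<0$ for large $|s|$, such that the statement holds for \eqref{sys2}.
\begin{enumerate}
\item[(a)] Some controllability class contains no steady state.
\item[(b)] Two equilibria of the uncontrolled equation lie in different
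components of $\mcS$, and yet each can be steered exactly to the other.
\end{enumerate}
\end{thm}

To prove Theorem~\ref{T1}, we regard $v(t)=u(t,b)$ as a periodic boundary
input on $(0,b)$ and shrink its oscillation to zero. The periodic solution
could disappear at a fold on the way. At such a point, however, the adjoint
equation has a periodic solution, and by Sturm's theorem its flux at $x=b$
has a fixed sign, whatever the Morse index. Hence the fold can be passed by
adding a constant to $v$. The same sign bounds the speed at which this
constant must move, and so the deformation can be carried to its end.

\subsection*{Our contributions}
To our knowledge, the following results are new.
\begin{itemize}
\item The deformation of periodic trajectories into steady states, and the
resulting classification of all controllability classes.
\item The equivalence between connectedness of $\mcS$ and large-time
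controllability to all bounded controlled trajectories.
\item The failure of the classification, in both directions, in dimension
two.
\end{itemize}
Several ingredients are known. The relation between connectedness and mutual
controllability \emph{among steady states} goes back to
\cite[Section~3]{CT}, for $u_t=u_{xx}+F(u)$. Iterating local controllability
along a path is the staircase method \cite{PZ}. The simplicity of the zeros
of periodic solutions is a basic fact of parabolic Floquet theory
\cite{AF,CLM}. Solving an equation modulo one direction recalls the fibres of
Berger and Podolak \cite{BP}. In Theorem~\ref{T5}, the control reaches one
mode through a frequency-dependent quadratic form, a mechanism studied for
local controllability by Beauchard and Marbach \cite{BM}.

The paper is organized as follows. Section~\ref{S2} contains preliminaries,
and Section~\ref{S3} relates the classes to the boundary slopes.
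Theorem~\ref{T1} is proved in Section~\ref{S4},
Theorems~\ref{T2}--\ref{T4} in Section~\ref{S5}, and Theorem~\ref{T5} in
Section~\ref{S6}. Section~\ref{S7} lists some limitations and questions. The
Appendix contains the proof of the local controllability lemma.

\section{Notations and preliminaries}\label{S2}

We write $\|\cdot\|_p$ for the $L^p$-norm. Maximum principles and the $L^p$
and Schauder estimates \cite{Li} are used freely. Trajectories are continuous
with values in $H_0^1$ and can be concatenated. Since $f$ is unconstrained, a
function with the required regularity is a trajectory as soon as it solves
the uncontrolled equation on $K$.

We fix a linear extension operator $\mcE$ from $K$ to $[0,1]$, obtained by
higher-order reflection at $b$ and $c$ and a cut-off. It is bounded in $L^2$,
$H^1$, $H^2$, $C^0$ and $C^2$. For $w$ defined on $[0,1]$, $\mcE w$ means
$\mcE(w|_K)$. If $u$ is a trajectory, so is $\mcE u$.

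With $A(x,s):=\int_0^sa(x,s')\,ds'$ and $G:=F-A_x$, we have
\[
a(x,u)u_x+F(x,u)=\big(A(x,u)\big)_x+G(x,u).
\]
The linearization at $u$ and its formal adjoint are therefore
\begin{equation}\label{L}
\begin{aligned}
Ly&=y_t-y_{xx}-(a(x,u)y)_x-G_u(x,u)y,\\
L^*\psi&=-\psi_t-\psi_{xx}+a(x,u)\psi_x-G_u(x,u)\psi.
\end{aligned}
\end{equation}
For $T>0$, put $\T:=\R/T\mathbb Z$ and
$W_T:=H^1(\T;L^2)\cap L^2(\T;H^2\cap H_0^1)$. This space embeds compactly in
$C(\T\times[0,1])$ and in $L^2(\T;H_0^1)$. We denote by $\mcP_T\subset W_T$
the set of $T$-periodic trajectories.

We recall two known results.

\begin{thm}[{\cite[Theorems C and D]{An}}]\label{Ang}
Let $w$ be a smooth solution of $w_t=w_{xx}+pw_x+qw$ on
$[t_0,t_1]\times[0,\ell]$, with $p,q$ smooth and $w(t_0,\cdot)\not\equiv0$.
Suppose that, at each endpoint, $w$ vanishes either for all $t$ or for no
$t$. Then the number $Z(t)$ of zeros of $w(t,\cdot)$ in $[0,\ell]$ is finite
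and nonincreasing for $t>t_0$. If $w=w_x=0$ at some point $(t,x)$, then
$Z(t')>Z(t'')$ whenever $t_0<t'<t<t''\le t_1$.
\end{thm}

The case of one vanishing and one nonvanishing endpoint reduces to
\cite[Theorem D]{An}: remove $p$ by an exponential factor and reflect oddly.

\begin{thm}[\cite{FI}; see also \cite{FCG}]\label{Obs}
Let $\tau,M>0$ and $\|B\|_\infty,\|d\|_\infty\le M$. Every solution of
$-\psi_t=\psi_{xx}-B\psi_x+d\psi$ on $(0,\tau)\times(0,1)$ with Dirichlet
conditions satisfies
$\|\psi(0)\|_2\le C(M,\tau,\omega)\|\psi\|_{L^2((0,\tau)\times\omega)}$.
\end{thm}

\begin{lem}\label{Sturm}
Let $w\not\equiv0$ be a smooth time-periodic solution on $\R\times[0,\ell]$,
with coefficients and boundary behaviour as in Theorem~\ref{Ang}. Then $w$
and $w_x$ have no common zero in $\R\times[0,\ell]$.
\end{lem}

\begin{proof}
By forward uniqueness and periodicity, $w(t,\cdot)\not\equiv0$ for every $t$.
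Thus $Z$ is finite, nonincreasing and periodic, hence constant.
\end{proof}

\begin{lem}\label{Loc}
For $R,\tau>0$ there is $\epsilon_0(R,\tau)>0$ with the following property.
Let $\widehat u$ be a trajectory with $|\widehat u|\le R$ on
$[0,\tau]\times K$. Then every $u_0\in H_0^1(0,1)$ with
$|u_0-\widehat u(0)|\le\epsilon_0(R,\tau)$ on $K$ can be steered to
$\widehat u(\tau)$ in time $\tau$.
\end{lem}

The proof is a standard fixed point argument and is given in the Appendix.

\begin{lem}\label{Stair}
If $\Gamma\subset\mcP_T$ is connected for the uniform norm, then all the
states $u(t)$, with $u\in\Gamma$ and $t\in\R$, lie in one class.
\end{lem}

\begin{proof}
The states of one periodic trajectory lie in one class. If $u,v\in\mcP_T$ and
$v$ is uniformly close to $u$, Lemma~\ref{Loc} gives $v(0)\goes u(T)=u(0)$
and $u(0)\goes v(T)=v(0)$. So the class is locally constant on $\Gamma$.
\end{proof}

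\section{Steady States and Boundary Slopes}\label{S3}

The first lemma is a reformulation of the description of the components in
\cite[Section~5]{PBB}.

\begin{lem}\label{Comp}
The set $\Sigma$ is open, and the components of $\mcS$ are the preimages
under $\pi$ of the components of $\Sigma$.
\end{lem}

\begin{proof}
Openness follows from continuous dependence for \eqref{ode}. The map
$\pi:\mcS\to\Sigma$ is continuous. Its fibres are convex, because a steady
state is determined on $K$ by its two slopes. Solving \eqref{ode} on $K$ and
applying $\mcE$ gives a continuous right inverse of $\pi$. Hence the
preimages of the components of $\Sigma$ are nonempty, open, disjoint and path
connected.
\end{proof}

\begin{lem}\label{Slope}
If $u\in\mcP_T$, then $t\mapsto\pi(u(t))$ is a continuous curve in $\Sigma$.
\end{lem}

\begin{proof}
By parabolic regularity, $u$ is smooth for $x\in[0,b)\cup(c,1]$. Suppose that
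$s:=u_x(t_0,0)\notin\Sigma_0$. The solution $U$ of \eqref{ode} with $U(0)=0$,
$U'(0)=s$ then has a maximal interval $[0,\ell)$ with $\ell\le b$. It is
unbounded there, since otherwise Gr\"onwall's inequality would also bound
$U'$. Choose $x_1<\ell$ with $|U(x_1)|>\|u\|_\infty$.

On $\R\times[0,x_1]$, the function $w=u-U$ is a periodic solution of a linear
equation with smooth coefficients. It vanishes at $x=0$ and never vanishes at
$x=x_1$. But $w_x(t_0,0)=0$, which contradicts Lemma~\ref{Sturm}. The
argument at $x=1$ is the same.
\end{proof}

\begin{remark}
The set $\mcS$ can be disconnected. Take $a=0$ and
$F=\beta u(1-u)(u-\gamma)$ with $0<\gamma<1/2$. By conservation of energy,
the slopes $0$ and $s_*=(2\int_0^1F)^{1/2}$ give solutions of \eqref{ode}
defined for all $x\ge0$. The solution with slope $s_*/2$ turns back and blows
up at $x=C_\gamma\beta^{-1/2}$. So $\Sigma_0$ is not an interval when $\beta$
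is large.
\end{remark}

\section{Deformation of Periodic Trajectories}\label{S4}

\subsection{The deformation on an uncontrolled interval}
Fix $\theta\in(0,1)$ and consider the parabolic H\"older spaces
\begin{gather*}
X:=\{u\in C^{1+\theta/2,\,2+\theta}(\T\times[0,b]):u(\cdot,0)=0\},\\
Y:=C^{\theta/2,\,\theta}(\T\times[0,b])\times C^{1+\theta/2}(\T).
\end{gather*}

\begin{prop}\label{Def}
Let $u^1\in X$ be a smooth solution of $u_t=u_{xx}+a(x,u)u_x+F(x,u)$. Let $J$
be a bounded open interval containing the range of $v:=u^1(\cdot,b)$. Then
there is a continuous path $(u^\lambda)_{0\le\lambda\le1}$ in $X$ of
solutions of the same equation such that $u^0$ is independent of $t$ and each
$u^\lambda(\cdot,b)$ takes its values in $J$.
\end{prop}

\begin{proof}
Define the smooth map $\Psi:X\times\R^2\to Y$ by
\[
\Psi(u,\kappa,\lambda):=\big(u_t-u_{xx}-a(x,u)u_x-F(x,u),\
u(\cdot,b)-\kappa-\lambda v\big),
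\]
and let $\mcM:=\Psi^{-1}(0)$. Then $(u^1,0,1)\in\mcM$. Since $v$ is smooth,
so is $u$ at every point of $\mcM$.

\emph{Step 1: the range of the linearization.}
At a point of $\mcM$ we have $D_u\Psi\,y=(Ly,y(\cdot,b))$, with $L$ as in
\eqref{L}. This operator is a compact perturbation of the isomorphism
$y\mapsto(y_t-y_{xx},y(\cdot,b))$, so it is Fredholm of index zero. By
Lemma~\ref{Sturm}, the functional $y\mapsto y_x(0,b)$ is injective on its
kernel. The kernel thus has dimension at most one.

Suppose that the dimension is one. Then $1$ is an eigenvalue of the period
map of the Dirichlet problem $Ly=0$. This map is compact on $L^2(0,b)$, so
$1$ is also an eigenvalue of its adjoint. Hence there is a smooth periodic
$\psi\not\equiv0$ with $L^*\psi=0$ and $\psi(\cdot,0)=\psi(\cdot,b)=0$. By
Lemma~\ref{Sturm}, applied with time reversed, $\psi_x(t,b)$ never vanishes.
We normalize $\psi$ so that
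\begin{equation}\label{rho}
\rho(t):=\psi_x(t,b)>0,\qquad\int_\T\rho\,dt=1.
\end{equation}
Integration by parts gives $\iint\psi\,Ly=\int_\T\rho(t)y(t,b)\,dt$ for
$y\in X$. Since the range of $D_u\Psi$ has codimension one, it equals
$\{(g,k)\in Y:\iint\psi g=\int_\T\rho k\}$. In particular,
\begin{equation}\label{range}
(0,k)\in\operatorname{Ran}D_u\Psi
\quad\Longleftrightarrow\quad\int_\T\rho k\,dt=0.
\end{equation}

\emph{Step 2: a vector field on $\mcM$.}
Either $D_u\Psi$ is onto or, by \eqref{rho} and \eqref{range}, the vector
$D_\kappa\Psi=(0,-1)$ spans a complement of its range. So $D\Psi$ is onto,
with a two-dimensional kernel, at every point of $\mcM$. Therefore $\mcM$ is
a smooth surface without boundary.

A vector $(y,\dot\kappa,-1)$ is tangent to $\mcM$ if and only if $Ly=0$ and
$y(\cdot,b)=\dot\kappa-v$. We claim that at every point there is such a
vector with $\dot\kappa\in J$. If $D_u\Psi$ is invertible, any
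$\dot\kappa\in J$ will do. Otherwise \eqref{range} allows us to take
\[
\dot\kappa=\int_\T\rho v\,dt,
\]
and this number belongs to $J$ by \eqref{rho}.

As $J$ is open, such a vector extends locally to a smooth tangent field with
$\dot\lambda=-1$ and $\dot\kappa\in J$. Both conditions are convex, so a
partition of unity gives a smooth field with these properties on all of
$\mcM$. Consider its integral curve from $(u^1,0,1)$, for times $s\in[0,1]$.
As long as the curve exists,
\begin{equation}\label{inJ}
\lambda=1-s,\qquad\kappa\in sJ,\qquad u(t,b)=\kappa+(1-s)v(t)\in J.
\end{equation}

\emph{Step 3: compactness.}
Let $M:=\max\{R_0,\sup_{k\in J}|k|\}$. If $u$ had a maximum larger than $M$,
then $u_t-u_{xx}-au_x\le0$ near each maximum point, by \eqref{H}. The strong
maximum principle would propagate this maximum to $x=0$, where $u=0$. The
same argument applies to $-u$, so $|u|\le M$ along the curve.

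Thus $a(x,u)$ and $F(x,u)$ are uniformly bounded, and by \eqref{inJ} the
boundary values are bounded in every $C^k(\T)$. The $L^p$ estimates bound $u$
and $u_x$ in a H\"older space. The Schauder estimates then bound $u$ in every
$C^k(\T\times[0,b])$. So the curve stays in a compact subset of $\mcM$, and
it exists up to $s=1$. This defines $u^\lambda$ for $0\le\lambda\le1$.

\emph{Step 4: the endpoint.}
The function $u^0(\cdot,b)$ is constant. Hence $w:=u^0_t$ is a periodic
solution of $Lw=0$ that vanishes at $x=0$ and $x=b$. Its flux
$w_x(t,b)=\frac{d}{dt}u^0_x(t,b)$ has mean zero, so it vanishes at some time.
Lemma~\ref{Sturm} gives $w\equiv0$.
\end{proof}

\subsection{Reduction to smooth trajectories}

\begin{lem}\label{Smooth}
Every $u\in\mcP_T$ is joined to a smooth trajectory by a continuous path in
$\mcP_T$.
\end{lem}

\begin{proof}
The map $\Phi(u):=u_t-u_{xx}-a(x,u)u_x-F(x,u)$ is of class $C^1$ from $W_T$
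to $L^2(\T\times(0,1))$. The set $\mcP_T$ consists of those $u$ for which
$\Phi(u)$ vanishes on $\T\times K$.

Both $L=D\Phi(u)$ and $L^*$ are compact perturbations of isomorphisms
$W_T\to L^2$, so both have index zero. We have
$\ker L^*\subset(\operatorname{Ran}L)^\perp$ and
$\ker L\subset(\operatorname{Ran}L^*)^\perp$. Counting dimensions gives
$(\operatorname{Ran}L)^\perp=\ker L^*$. By Theorem~\ref{Obs}, no nonzero
element of $\ker L^*$ vanishes on $\T\times\omega$. Hence
$\operatorname{Ran}L+E=L^2$ for some finite-dimensional space
$E\subset C_c^\infty(\T\times\omega)$.

The map $(w,e)\mapsto\Phi(w)-e$ on $W_T\times E$ is therefore a submersion at
$(u,0)$. It has a continuous right inverse on a ball centred at $\Phi(u)$,
sending the centre to $(u,0)$. Choose $g\in C_c^\infty(\T\times\omega)$ in
this ball, and apply the right inverse to the segment from $\Phi(u)$ to $g$.
We obtain a path in $\mcP_T$. Its endpoint has a smooth control, and so it is
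smooth.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T1}]
(i) By Lemma~\ref{Smooth} we may assume that $u\in\mcP_T$ is smooth. Apply
Proposition~\ref{Def} on $[0,b]$ and, after reflection, on $[c,1]$. This
gives a family $u^\lambda$ on $\T\times K$. Then $\mcE u^\lambda$ is a path
in $\mcP_T$ between $\mcE u$ and the steady state $\mcE u^0$. The segment
from $u$ to $\mcE u$ also lies in $\mcP_T$, since the two functions agree on
$K$.

(ii), (iii) By (i) and Lemma~\ref{Stair}, every class contains a steady
state. By Lemma~\ref{Stair} again, every component of $\mcS$ lies in one
class. Two states of one class lie on a common periodic trajectory. So
Lemma~\ref{Slope} shows that $\pi$ maps each class into a single component of
$\Sigma$. By Lemma~\ref{Comp}, each class therefore meets $\mcS$ in exactly
one component, and distinct classes are mapped into distinct components of
$\Sigma$.
\end{proof}

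\section{Global Exact Controllability to Trajectories}\label{S5}

\subsection{Bounded trajectories}
Fix $R>0$, and set
\[
\mathcal B:=\{w\in H_0^1(0,1):\|w\|_{H^1(K)}\le R\},\qquad
R_1:=\max\Big\{R_0,\ \sup_{w\in\mathcal B}\|\mcE w\|_\infty\Big\}.
\]
By the Arzel\`a--Ascoli theorem, $\mathcal B$ is a finite union of nonempty
sets $\mathcal B_1,\dots,\mathcal B_N$ such that two elements of one
$\mathcal B_j$ differ by at most $\epsilon_0(R_1,1)$ on $K$. We call these
sets cells.

\begin{proof}[Proof of Theorem~\ref{T2}]
Suppose that $u(t_1)$ and $u(t_2)$ lie in the same cell, with $t_2\ge t_1+1$.
Lemma~\ref{Loc}, applied to $u$ on $[t_1,t_1+1]$, gives
$u(t_2)\goes u(t_1+1)$. Therefore
\begin{equation}\label{close}
\text{the states }u(t),\ t_1+1\le t\le t_2,
\text{ are reversible and lie in one class.}
\end{equation}
In particular, the times at which $u(t)$ lies in a given cell and is not
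reversible form a set of diameter at most one. This proves the first
assertion. If $u$ is defined on $[0,\infty)$, some cell is visited at
arbitrarily large times, and we let $t_2\to\infty$ in \eqref{close}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T3}]
If (ii) holds, any two steady states can be steered to each other. Then
$\mcS$ is connected by Theorem~\ref{T1}.

Assume (i). Choose $w_j\in\mathcal B_j$ for each $j$, taking $w_j$ reversible
whenever $\mathcal B_j$ contains a reversible state. Let $u_j$ be the
uncontrolled solution starting from $\mcE w_j$. The maximum principle gives
$|u_j|\le R_1$, so $u_j$ is global and bounded in $H_0^1$. By
Theorem~\ref{T2}, $u_j(t)$ is reversible for large $t$. By Theorem~\ref{T1}
there is exactly one class, and it contains a steady state $\overline u$.

Lemma~\ref{Loc} steers every element of $\mathcal B_j$ to $u_j(1)$ in time
one, and $u_j(1)\goes\overline u$. There are finitely many cells, and the
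system can wait at $\overline u$. Hence there is $T_1$ such that every
$u_0\in\mathcal B$ can be steered to $\overline u$ in time $T_1$. For the
same reason, there is $T_2$ such that $\overline u$ can be steered to each
reversible $w_j$ in time $T_2$.

Let $T\ge T_R:=T_1+T_2+N+2$. By Theorem~\ref{T2}, $\widehat u(t)$ is
reversible for some $t\in[T-N-2,T-1]$. Let $\mathcal B_j$ be a cell
containing $\widehat u(t)$, so that $w_j$ is reversible. We steer $u_0$ to
$\overline u$, wait, and reach $w_j$ at time $t$. By Lemma~\ref{Loc} we then
reach $\widehat u(t+1)$ at time $t+1$, and we follow $\widehat u$ until time
$T$.
\end{proof}

\subsection{The generalized Burgers--Huxley equation}
In this subsection $F(u)=\beta u(1-u^\delta)(u^\delta-\gamma)$.

\begin{proof}[Proof of Theorem~\ref{T4}]
\emph{Step 1: a universal bound.}
Write $\omega_0=(b_0,c_0)$. For $t>0$, $0\le x<b_0$ and $M\ge1$, put
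\[
W:=M\big(t^{-1/(2\delta)}+(b_0-x)^{-1/\delta}\big)\ge M.
\]
Since $t^{-1}\le(W/M)^{2\delta}$ and $(b_0-x)^{-1}\le(W/M)^\delta$, we have
\[
|W_t|+|W_{xx}|+\alpha W^\delta|W_x|\le CM^{-\delta}W^{2\delta+1}.
\]
For large $M$ we also have $\pm F(\pm W)\le-\frac\beta2W^{2\delta+1}$. Thus,
for large $M$, $W$ is a strict supersolution and $-W$ is a strict
subsolution. Both become infinite at $t=0$ and at $x=b_0$.

Consequently $|u|\le W$ for every trajectory whose control vanishes outside
$\omega_0$. The same argument applies on $(c_0,1]$. Local parabolic estimates
now give $R$, independent of the trajectory, with $\|u(t)\|_{H^1(K)}\le R$
for $t\ge1$. This bound holds for $\widehat u$ and for the uncontrolled
solution starting from $u_0$. Theorem~\ref{T3}, applied on $[1,T]$, gives the
first assertion with $T^*=T_R+1$.

\emph{Step 2: connectedness.}
The substitution $u=\gamma^{1/\delta}\widetilde u$ replaces
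$(\alpha,\beta,\gamma)$ by $(\alpha\gamma,\beta\gamma^2,1/\gamma)$ and
preserves \eqref{param}. So we may assume $\gamma\le1$. With
$k:=\sqrt{\beta\gamma}$, condition \eqref{param} reads
$\Theta:=\alpha k+(\delta+1)k^2-\beta\ge0$. After the reflection
$x\mapsto1-x$ on the right, the two shooting problems are
\[
U''=e\alpha U^\delta U'-F(U),\qquad U(0)=0,\quad U'(0)=s,\qquad e=\pm1.
\]
Let $P(u):=ku(1-u^\delta)$ and $H:=U'-eP(U)$. A direct computation gives
\begin{equation}\label{Hprime}
H'=e\big(\alpha U^\delta-P'(U)\big)H+\Theta\,U^{\delta+1}(1-U^\delta).
\end{equation}
Hence positivity of $H$ is preserved as long as $0\le U\le1$.

We claim that $U$ is global if $s\ne0$ and $U'$ has a first zero $x_1>0$.
Suppose first that $s<0$. If $\delta$ is odd, then $F>0$ on $(-\infty,0)$, so
no such zero exists. If $\delta$ is even, the symmetry $U\mapsto-U$ reduces
the matter to $s>0$.

So let $s>0$ and $u_1:=U(x_1)$. By uniqueness $U''(x_1)\ne0$, hence
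$F(u_1)>0$ and $0<u_1<1$. If $e=1$, then $H(0)>0$ and $H(x_1)=-P(u_1)<0$,
which contradicts \eqref{Hprime}. If $e=-1$, then $H(x_1)>0$. Beyond $x_1$,
as long as $0<U<1$, we therefore have $U'>-P(U)\ge-kU$, so $U$ cannot reach
$0$. In the same range the energy $\frac12U'^2+\int_0^UF$ does not increase.
Since $F(u_1)>0$, this forces $U\le u_1$. The claim follows.

A solution that blows up is thus strictly monotone. Its orbit in the phase
plane is a graph over a half-line, and it blows up at
$x=\int|dU|/|U'|$. Orbits do not cross, so a slope of the same sign and of
larger modulus gives earlier blow-up. Hence $\Sigma_0$ and $\Sigma_1$ are
intervals containing $0$.
\end{proof}

\section{On the Failure of the Classification in Dimension Two}\label{S6}

We place a small control region on the nodal line of a neutral mode. The
control then acts on this mode mainly through a quadratic term. We choose
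this term to have one sign for steady controls and the opposite sign at some
frequency $\nu$.

\subsection{Construction of the nonlinearity}
Let $\lambda_*$ be the second radial Dirichlet eigenvalue of $-\Delta$ in
$D$, which is simple. Let $\varphi$ be its eigenfunction, with
$\|\varphi\|_2=1$, and let $x_0\in D$ be a zero of $\varphi$. Put
$\mcA:=\Delta+\lambda_*$, with Dirichlet conditions. Define $g_0$ and, for
$\nu>0$, $g_\nu$ by
\[
-\mcA g_0=\delta_{x_0},\quad g_0\perp\varphi,\qquad
(i\nu-\mcA)g_\nu=\delta_{x_0},
\]
where $\delta_{x_0}$ is the Dirac mass. The first problem is solvable because
$\varphi(x_0)=0$. Each of these functions differs from
$-\frac1{2\pi}\log|x-x_0|$ by a bounded function. The eigenfunction expansion
shows that $\|g_\nu\|_2\to0$ as $\nu\to\infty$.

The singularity at $x_0$ shows that $\varphi^2$, $\varphi g_0$ and $g_0^2$
are linearly independent. If $|g_\nu|^2$ were a linear combination of them,
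the coefficient of $g_0^2$ would be $1$. Then $\|g_\nu\|_2^2$ would be at
least the $L^1$-distance from $g_0^2$ to the span of $\varphi^2$ and
$\varphi g_0$. So we can fix a large $\nu$ for which the four functions are
independent. They remain independent after multiplication by $\varphi$.

Let $\sigma=1$ for part (a) of Theorem~\ref{T5}, and $\sigma=-1$ for part
(b). By independence, there is a real $q\in C_c^\infty(D)$ with
\begin{equation}\label{q}
\int q\varphi^3=\sigma,\quad\int q\varphi^2g_0=0,\quad
\int q\varphi g_0^2=1,\quad\int q\varphi|g_\nu|^2=-2.
\end{equation}
Set $\mcN(s)=\mcN(x,s):=q(x)s^2-s^3$. Fix $R_0\ge1$ such that
$s(\lambda_*s+\mcN(x,s)+\mu\varphi(x))<0$ whenever $|s|\ge R_0$ and
$|\mu|\le1$.

Let $\epsilon>0$ be small. Put $r:=\epsilon^2$, $\eta:=\sqrt\epsilon$ and
$\omega:=B_r$, where $B_\varrho$ is the disc of centre $x_0$ and radius
$\varrho$. Take $0\le\xi\in C_c^\infty(B_{5r})$ with $\xi=1$ on $B_{4r}$.
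Take a smooth odd function $h$, nonnegative on $[0,\infty)$, with $h=0$ on
$[0,\eta]$ and $h(s)=s^3$ for $s\ge2\eta$. We define
\begin{equation}\label{F2}
F(x,s):=\lambda_*s+\mcN(x,s)+\epsilon^2\varphi(x)-\Lambda\xi(x)h(s),
\end{equation}
where $\Lambda=\Lambda(\epsilon)>0$ is chosen in Lemma~\ref{Point}. In this
section, the constants $C$ do not depend on $\epsilon$ or $\Lambda$. The
symbols $o(\cdot)$ refer to $\epsilon\to0$ and are uniform in all other
variables.

\subsection{Small periodic trajectories}

\begin{lem}\label{Per}
For small $\epsilon$ and $|z|,|m|\le2\epsilon$, there are a number $\mu(z,m)$
and a $2\pi/\nu$-periodic function $u^{z,m}$ with the following properties.
Both depend continuously on $(z,m)$, the latter in the uniform norm, and
\[
\mu(z,m)=m^2-\sigma z^2+o(\epsilon^2),\qquad
\|u^{z,m}\|_\infty\le C\epsilon|\log\epsilon|.
\]
The function $u^{z,0}$ is independent of $t$ and equals
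$z\varphi+o(\epsilon)$. If $\mu(z,m)=\epsilon^2$, then $u^{z,m}$ is a
trajectory of \eqref{sys2}, \eqref{F2} with control
$f=m|\omega|^{-1}\cos\nu t$.
\end{lem}

\begin{proof}
For a continuous periodic $g$, let $\langle g\rangle$ be the time average of
$\int g\varphi$. Let $\mathcal Kg$ be the periodic solution of
\[
w_t-\mcA w=g-\langle g\rangle\varphi,\qquad\langle w\rangle=0.
\]
By Fourier expansion and parabolic regularity, $\mathcal K$ is well defined
and bounded in the uniform norm.

Put $g_{\nu,r}:=(i\nu-\mcA)^{-1}(\chi_\omega/|\omega|)$. Then
$\|g_{\nu,r}\|_\infty\le C|\log r|$, and $g_{\nu,r}\to g_\nu$ in $L^2$. By
the contraction principle, the equation
\[
u=z\varphi+m\operatorname{Re}(e^{i\nu t}g_{\nu,r})+\mathcal K\mcN(u)
\]
has a unique small solution $u^{z,m}$. It is continuous in $(z,m)$, and its
last term is $O(\epsilon^2\log^2\epsilon)$. For $m=0$ it is independent of
$t$, by uniqueness. With $\mu:=-\langle\mcN(u)\rangle$, it solves
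\[
u_t=\mcA u+\mcN(u)+\mu\varphi+m|\omega|^{-1}\chi_\omega\cos\nu t.
\]
The mixed term in $\langle qu^2\rangle$ has zero time average, so \eqref{q}
gives
\[
-\mu=z^2\int q\varphi^3+\frac{m^2}2\int q\varphi|g_\nu|^2+o(\epsilon^2)
=\sigma z^2-m^2+o(\epsilon^2).
\]
Finally $|u^{z,m}|<\eta$ for small $\epsilon$, so $h(u^{z,m})=0$.
\end{proof}

\subsection{The effect of an arbitrary control}
Let $0\le\zeta\le1$ be a smooth function supported in $B_{6r}$, equal to $1$
on $B_{5r}$, with $r|\nabla\zeta|+r^2|\Delta\zeta|\le C$. We write
$\widetilde u:=(1-\zeta)u$, and $\|\cdot\|_*$ denotes the norm of the dual of
$W_0^{1,4}(D)$.

\begin{lem}\label{Point}
One can choose $\Lambda(\epsilon)$ so that every periodic trajectory $u$,
with any period and any control, satisfies $|\widetilde u|\le R_0$ and
\begin{equation}\label{tilde}
\widetilde u_t=\mcA\widetilde u+\mcN(\widetilde u)+\epsilon^2\varphi
+m(t)\delta_{x_0}+S(t),
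\end{equation}
where $m(t)=o(1)$, $\|S(t)\|_*=o(\epsilon)$ and
$\langle S(t),\varphi\rangle=o(\epsilon^2)$.
\end{lem}

\begin{proof}
The function $u$ is smooth outside $\overline\omega$. Let
$\varrho:=|x-x_0|$. On $r<\varrho<4r$, put
\[
W:=2\eta+\frac{\eta r^2}{(\varrho-r)(4r-\varrho)}.
\]
There is $C_\epsilon$, independent of $\Lambda$, such that
\[
\Delta(\tau W)\pm F(x,\pm\tau W)\le(C_\epsilon-\Lambda)(\tau W)^3
\qquad\text{for all }\tau\ge1.
\]
Take $\Lambda>C_\epsilon$, and suppose that $\tau:=\sup u/W>1$. Since $u$ is
periodic and bounded, the supremum is attained inside the annulus. At that
point $u=\tau W$, $u_t=0$ and $\Delta u\le\Delta(\tau W)$, which contradicts
the equation. The same holds for $-u$. Hence $|u|\le3\eta$ on
$\{\varrho=2r\}$.

Because $sh(s)\ge0$, the maximum principle now gives $|u|\le R_0$ for
$\varrho\ge2r$. In this region, $\pm(u_t-\Delta u)\le C_0$ wherever
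$\pm u>0$, with $C_0>0$ independent of $\epsilon$ and $\Lambda$. Another
comparison, on $2r\le\varrho\le\sqrt r$, gives
\[
|u|\le3\eta+R_0\frac{\log(\varrho/2r)}{\log(\sqrt r/2r)}+C_0(r-\varrho^2).
\]
Therefore $u=o(1)$ on $5r\le\varrho\le6r$.

Since $(1-\zeta)\xi=0$ and $(1-\zeta)\chi_\omega=0$, the function
$\widetilde u$ solves
$\widetilde u_t=\mcA\widetilde u+\mcN(\widetilde u)+\epsilon^2\varphi+S'$,
where
\[
\langle S',\psi\rangle=-\int u\,(2\nabla\zeta\cdot\nabla\psi+\psi\Delta\zeta)
+\int_{B_{6r}}k\psi.
\]
Here $k=(1-\zeta)\mcN(u)-\mcN(\widetilde u)-\epsilon^2\zeta\varphi$ satisfies
$|k|\le C$. Put $m:=\langle S',1\rangle$, which is $o(1)$, and
$\langle S,\psi\rangle:=\langle S',\psi-\psi(x_0)\rangle$.

We have $\|\Delta\zeta\|_1\le C$ and $\|\nabla\zeta\|_{4/3}\le Cr^{1/2}$.
Morrey's inequality gives $|\psi-\psi(x_0)|\le Cr^{1/2}\|\nabla\psi\|_4$ on
$B_{6r}$. Hence $\|S\|_*=o(r^{1/2})=o(\epsilon)$. Since $\varphi$ is
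Lipschitz and $\|\nabla\zeta\|_1\le Cr$, we also get
$\langle S,\varphi\rangle=o(r)=o(\epsilon^2)$.
\end{proof}

The lemma applies in particular to steady states, with constant $m$ and $S$.

\begin{lem}\label{Steady}
There is $\rho_0>0$ such that, for small $\epsilon$, every $u\in\mcS$ with
$\|\widetilde u\|_3\le\rho_0$ satisfies
\begin{equation}\label{cone}
|\epsilon^2+m^2+\sigma z^2|\le\tfrac12(\epsilon^2+m^2+z^2),\qquad
\|\widetilde u\|_3\le C(\epsilon+|m|+|z|),
\end{equation}
where $z:=\int\widetilde u\varphi$. Moreover, $0$ is the only bounded
solution of $\mcA w+\mcN(w)=0$ with $\|w\|_3\le\rho_0$.
\end{lem}

\begin{proof}
Put $n:=\|\widetilde u\|_3\le\rho_0\le1$ and
$d:=(\epsilon^2+m^2+z^2)^{1/2}$. Let $\mathcal G$ be the inverse of $-\mcA$
on $\varphi^\perp$, extended by $\mathcal G\varphi=0$. It maps $L^{3/2}$ into
$W^{2,3/2}\cap W_0^{1,4}$. By duality, $\|\mathcal Gg\|_3\le C\|g\|_*$. Also
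$\|g\|_*\le C\|g\|_1$, and $\|\mcN(\widetilde u)\|_1\le Cn^2$. Applying
$\mathcal G$ to \eqref{tilde}, we obtain
\[
\|\widetilde u-z\varphi-mg_0\|_3\le Cn^2+o(\epsilon).
\]
For small $\rho_0$ this gives $n\le Cd$, and the right-hand side is then at
most $(C\rho_0+o(1))d$.

Next we test \eqref{tilde} with $\varphi$. Since $\varphi(x_0)=0$,
\[
0=\epsilon^2+\int q\varphi\widetilde u^2-\int\varphi\widetilde u^3
+o(\epsilon^2).
\]
By \eqref{q}, $\int q\varphi(z\varphi+mg_0)^2=\sigma z^2+m^2$. The cubic term
is at most $Cn^3\le C\rho_0d^2$ in modulus. Hence
$|\epsilon^2+m^2+\sigma z^2|\le(C\rho_0+o(1))d^2$, and \eqref{cone} follows
if $\rho_0$ is small. The same computation for $w$, with $\epsilon=m=0$ and
$S=0$, gives $z=0$ and then $w=0$.
\end{proof}

The next lemma shows that no periodic trajectory can leave a neighbourhood of
zero and return to it. Its proof is the usual argument on chain recurrence in
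gradient systems; compare \cite[Proposition~6.4]{Be}.

\begin{lem}\label{Trap}
For small $\epsilon$, every periodic trajectory satisfies
$\|\widetilde u(t)\|_3\ne\rho_0$ for all $t$.
\end{lem}

\begin{proof}
Let $\mathcal Y:=\{w\in L^2(D):|w|\le R_0\}$, with the $L^2$-distance. Let
$\Phi:\mathcal Y\to\mathcal Y$ be the time-one map of $w_t=\mcA w+\mcN(w)$.
As a map into $H_0^1(D)$, it is Lipschitz and has relatively compact range.
Consider the energy
\[
E(w):=\int_D\Big(\frac12|\nabla w|^2-\frac{\lambda_*}2w^2-\frac q3w^3
+\frac14w^4\Big).
\]
On $\mathcal Y\cap H_0^1$ we have $E(\Phi w)\le E(w)$, with equality only at
equilibria. The function $V:=E\circ\Phi$ is Lipschitz on $\mathcal Y$. From
\eqref{tilde}, the estimate $\|e^{t\Delta}g\|_2\le Ct^{-3/4}\|g\|_*$ and
Gr\"onwall's inequality, we get
\begin{equation}\label{pseudo}
\|\widetilde u(t+1)-\Phi\widetilde u(t)\|_2=o(1).
\end{equation}

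Suppose that the lemma is false. After a time shift, there are
$\epsilon_j\to0$ and periodic trajectories $u_j$ with
$\|\widetilde u_j(1)\|_3=\rho_0$. Along a subsequence,
$\Phi\widetilde u_j(0)\to w$ in $H_0^1$. By \eqref{pseudo},
$\widetilde u_j(1)\to w$ in $\mathcal Y$, so $\|w\|_3=\rho_0$. By
Lemma~\ref{Steady}, $w$ is not an equilibrium. Hence
\[
\lim V(\widetilde u_j(1))=E(\Phi w)<E(w)=\lim V(\widetilde u_j(0)).
\]

The functional $E$ is $C^\infty$ on $H_0^1$, and its Hessian is a compact
perturbation of the identity. By the Lyapunov--Schmidt reduction, its
critical values are locally those of a smooth function of finitely many
variables. By Sard's theorem they form a null set. Choose a regular value $e$
with $E(\Phi w)<e<E(w)$.

There is $\kappa>0$ such that $V(v)\le e$ implies $V(\Phi v)\le e-\kappa$.
Otherwise, compactness would give $v'\in\mathcal Y\cap H_0^1$ with
$E(v')\le e\le E(\Phi v')$, that is, an equilibrium of energy $e$. For large
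$j$, \eqref{pseudo} and induction now give $V(\widetilde u_j(k))\le e$ for
all integers $k\ge1$. Since $u_j$ is periodic, the states $\widetilde u_j(k)$
come arbitrarily close to $\widetilde u_j(0)$. So
$V(\widetilde u_j(0))\le e$ for large $j$, which is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T5}]
Fix a small $\epsilon$. The function \eqref{F2} is smooth, has cubic growth,
and satisfies $sF(x,s)<0$ for $|s|\ge R_0$.

(a) Let $\sigma=1$. By Lemma~\ref{Per},
$\mu(0,0)<\epsilon^2<\mu(0,2\epsilon)$. So for some $m$, the function
$u^*:=u^{0,m}$ is a periodic trajectory with
$\|\widetilde{u^*}(0)\|_3<\rho_0$. On the other hand, \eqref{cone} is
impossible when $\sigma=1$. Every steady state $U$ therefore satisfies
$\|\widetilde U\|_3>\rho_0$. If $U$ were in the class of $u^*(0)$, some
periodic trajectory would pass through both states. This contradicts
Lemma~\ref{Trap}.

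(b) Let $\sigma=-1$. Then \eqref{cone} gives
$\frac13(\epsilon^2+m^2)\le z^2\le3(\epsilon^2+m^2)$. Since $m=o(1)$, every
steady state with $\|\widetilde u\|_3\le\rho_0$ has $z\ne0$ and
$\|\widetilde u\|_3=o(1)$. Hence the disjoint sets
\[
\mcS_\pm:=\Big\{u\in\mcS:\ \|\widetilde u\|_3<\rho_0,\
\pm\int\widetilde u\varphi>0\Big\}
\]
are both open and closed in $\mcS$.

Now consider the function $\mu-\epsilon^2$ of Lemma~\ref{Per} on the
half-annulus
\[
\{(z,m):\ \epsilon^2/4\le z^2+m^2\le4\epsilon^2,\ m\ge0\}.
\]
It is negative on the inner arc and positive on the outer arc. By the
standard crossing lemma for a rectangle, its zero set contains a connected
set that meets both straight sides. Let $(z_-,0)$ and $(z_+,0)$ be points of
this set, with $\pm z_\pm\ge\epsilon/2$. The corresponding functions
$u^{z,m}$ form a connected family of periodic trajectories. Its members
$u^{z_\pm,0}=z_\pm\varphi+o(\epsilon)$ are equilibria with zero control, and
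they lie in $\mcS_\pm$. So they belong to different components of $\mcS$.

Finally, Lemma~\ref{Loc} holds for \eqref{sys2}, with continuous states and
with $\overline D$ in place of $K$; see the end of the Appendix. So does
Lemma~\ref{Stair}. The two equilibria are therefore in the same class.
\end{proof}

\section{Concluding Remarks}\label{S7}

\subsection{Approximate controllability and one-way transfers}
By Lemma~\ref{Loc}, a reversible state that can be approached in $H_0^1$ from
$u_0$ can be reached exactly from $u_0$. So Theorem~\ref{T1} also classifies
reversible states up to mutual approximate controllability in $H_0^1$.
Between two different classes, at most one direction of transfer is possible.
We have not determined here when such a transfer exists.

\subsection{The control time}
The numbers $N$, $T_R$ and $T^*$ come from compactness and are not explicit.
It would be interesting to estimate them, in particular for parameters close
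to those at which $\mcS$ becomes disconnected.

\subsection{Other nonlinearities}
In the proof of Theorem~\ref{T1}, the sign condition in \eqref{H} is used
only in Step~3 of Proposition~\ref{Def}. We do not know whether the theorem
holds without it. The examples of Theorem~\ref{T5} depend on $x$, and they do
not decide the question for the GBHE or the Allen--Cahn equation in two
dimensions.

\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{Loc}]
Let $Q:=(0,\tau)\times(0,1)$, $\overline u:=\mcE\widehat u$ and
$y_0:=\mcE(u_0-\widehat u(0))$. Then $\overline u$ is a trajectory,
$\|\overline u\|_\infty\le CR$ and $\|y_0\|_\infty\le C\epsilon_0$. For $z$
in $\mathcal Z:=\{z\in L^2(Q):|z|\le1\}$, put
\[
B_z:=\int_0^1a(x,\overline u+sz)\,ds,\qquad
d_z:=\int_0^1G_u(x,\overline u+sz)\,ds.
\]
These coefficients are bounded in terms of $R$. Consider
\[
y_t=y_{xx}+(B_zy)_x+d_zy+\chi_\omega g,\qquad y(0)=y_0,
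\]
with Dirichlet conditions. By Theorem~\ref{Obs} and duality, there is a
control with $\|g\|_{L^2(Q)}\le C_1\|y_0\|_2$ for which $y(\tau)=0$. Here
$C_1$ depends only on $R$ and $\tau$. Let $\Gamma(z)$ be the set of solutions
given by all such controls. It is nonempty and convex.

The Dirichlet heat semigroup on $(0,1)$ satisfies
\[
\|e^{t\partial_{xx}}\partial_xw\|_\infty\le Ct^{-1/2}\|w\|_\infty,\qquad
\|e^{t\partial_{xx}}w\|_\infty\le Ct^{-1/4}\|w\|_2.
\]
Duhamel's formula and the singular Gr\"onwall inequality give
\[
\|y\|_\infty\le C\big(\|y_0\|_\infty+\|g\|_{L^2(Q)}\big)
\le C(R,\tau)\epsilon_0\qquad\text{for }y\in\Gamma(z).
\]
Thus $\Gamma(z)\subset\mathcal Z$ if $\epsilon_0$ is small. The energy
estimate bounds $y$ in $L^2(H_0^1)\cap H^1(H^{-1})$, so all the sets
$\Gamma(z)$ lie in one compact subset of $L^2(Q)$. The graph of $\Gamma$ is
closed, as one sees by taking weak limits of the controls. Kakutani's theorem
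gives $y\in\Gamma(y)$.

The function $u:=\overline u+y$ is then a bounded weak solution of
\eqref{sys}. Since $a(x,u)u_x\in L^2(Q)$ and $u(0)\in H_0^1$, it is a
trajectory. On $K$ it equals $u_0$ at time $0$ and $\widehat u(\tau)$ at time
$\tau$. The differences $u_0-u(0)$ and $\widehat u(\tau)-u(\tau)$ thus belong
to $H_0^1(\omega)$. This is the trace space of
$H^1(0,\tau;L^2(\omega))\cap L^2(0,\tau;H_0^2(\omega))$
\cite[Chapter~1]{LM}. Take a function of the latter space with these two
traces, extend it by zero, and add it to $u$. The sum is the required
trajectory.
\end{proof}

For \eqref{sys2} we use the following result of \cite[Section~3]{FCZ} in
place of Theorem~\ref{Obs}. If $\|d\|_\infty\le M$, the Dirichlet problem
$y_t=\Delta y+dy+\chi_\omega g$ can be driven from $y_0$ to zero in time
$\tau$ with $\|g\|_\infty\le C(M,\tau,\omega)\|y_0\|_2$. The maximum
principle then gives $\|y\|_\infty\le C\|y_0\|_\infty$. The fixed point
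argument above applies with $B_z=0$, $\overline u=\widehat u$ and
$y_0=u_0-\widehat u(0)$.

\end{document}
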